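\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\RN}{RN}
\DeclareMathOperator{\ufp}{ufp}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\uls}{uls}
\DeclareMathOperator{\RORS}{RORS}
\DeclareMathOperator{\ORS}{ORS}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\F}{\mathbb{F}_p}

\title{On the renormalization of Bailey's addition for expansions of any length with up to $p-3$ bits of overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bailey's triangular network for adding two $n$-term floating-point expansions, in binary arithmetic of precision $p\ge4$ with rounding to nearest, ties to even, and unbounded exponents. Yang recently showed that Fast2Sum is valid in the VecSum pass that follows this network, provided that the inputs are ulp-nonoverlapping, $p\ge 8$ and $2^p>2^{n-1}(n+1)+6$. We remove the restriction on $n$ and allow consecutive input terms to overlap by up to $p-3$ bits, which is optimal. For ulp-nonoverlapping inputs, we also lower the constant in the underlying inequality from $2^p$ to $3+18\cdot2^{-p}$, and show that no constant below $3$ is possible. For these inputs we obtain an error bound that is optimal within a factor of $9$ for every $n\ge2$.
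\end{abstract}

\section{Introduction}

A floating-point expansion (FPE) stores a number as a list of floating-point terms whose exact sum is the intended value \cite{Priest,Shewchuk}. Double-double and quad-double numbers are the best known examples. Their appeal is that extra precision is obtained from ordinary hardware operations.

A fast way to add two FPEs goes back to the QD library of Hida, Li and Bailey \cite{QD}, and its $n$-term form is treated by Popescu \cite{Popescu}. Terms of equal index are added, and the rounding errors are carried to the next index through a triangular network of 2Sum operations (Algorithm~\ref{alg:add}). The outputs $g_0,\dots,g_n$ of the network are then renormalized by one pass of VecSum and one pass of VecSumErrBranch.

The difficulty is that the $g_j$ can overlap and need not decrease, so the classical hypotheses for renormalization do not apply. The main theorem of Yang \cite[Theorem 4.2]{Yang} addresses this problem. It assumes ulp-nonoverlapping inputs, $n\ge3$, precision $p\ge8$ and $2^p>2^{n-1}(n+1)+6$, and its conclusion is equivalent to
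\begin{equation}\label{eq:yang}
|\RORS(g_{j+1},\dots,g_n)|<2^p\uls(g_j)\qquad(0\le j<n).
\end{equation}
Here RORS is floating-point summation starting from the last term, and $\uls(g_j)$ is the weight of the lowest nonzero bit of $g_j$. Inequality \eqref{eq:yang} allows Fast2Sum to be used in VecSum.

Working in the same arithmetic, with any $p\ge4$, we improve this theorem in three ways (Theorems~\ref{thm:main} and~\ref{thm:sharp}).
\begin{enumerate}
\item No condition on $n$ is needed.
\item The inputs may overlap by up to $p-3$ bits. For example, it is enough that each term be at most one eighth of its predecessor in magnitude. With $p-2$ bits of overlap, \eqref{eq:yang} fails for some inputs of every length $n\ge3$.
\item For ulp-nonoverlapping inputs, the factor $2^p$ can be lowered to $3+18\cdot 2^{-p}$, but not below $3$.
\end{enumerate}
The same method bounds the error of the network (Theorem~\ref{thm:error}). For ulp-nonoverlapping inputs, the coefficient of $2^{-(n+1)p}$ drops from order $n3^n$ in \cite{Yang} to the optimal order $2^n$.

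\section{Notation and Preliminaries}

Let $\F$ be the set of binary floating-point numbers of precision $p\ge4$ with unbounded exponent. We write $\RN$ for rounding to nearest with ties to even, and put $\uu=2^{-p}\le1/16$. For a real $a\ne0$, let $\ufp(a)=2^{\lfloor\log_2|a|\rfloor}$ and $\ulp(a)=2\uu\ufp(a)$. For a nonzero $a\in\F$, let $\uls(a)$ be the largest power of $2$ of which $a$ is an integer multiple, so that $\ulp(a)\le\uls(a)\le|a|$. Zeros are handled by the conventions
\[
\ufp(0)=\ulp(0)=0,\qquad \uls(0)=+\infty .
\]

For $a,b\in\F$, the 2Sum algorithm \cite{Knuth,Moller} returns $s=\RN(a+b)$ and $t=a+b-s\in\F$. Dekker's Fast2Sum \cite{Dekker} returns the same $s$ together with $\RN(b-\RN(s-a))$. We first collect some standard facts.

\begin{lemma}\label{lem:basic}
Let $(s,t)=\mathrm{2Sum}(a,b)$ and $q=\min(\uls(a),\uls(b))$. Then
\begin{enumerate}
\item[(i)] $|t|\le\min(|a|,|b|)$ and $|t|\le\uu\ufp(a+b)\le\frac12\ulp(s)\le\uu|s|$;
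\item[(ii)] $\uls(s)\ge q$ and $\uls(t)\ge q$;
\item[(iii)] if $t\ne0$, then $q\le|t|\le\frac12\uls(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The number $s$ is at least as close to $a+b$ as $a$ and $b$ are. The spacing of $\F$ in the binade of $a+b$ is $2\uu\ufp(a+b)$, and $\ufp(s)\ge\ufp(a+b)$. This gives (i). For (ii), assume $q<\infty$. A multiple of $q$ of magnitude at most $2^pq$ lies in $\F$, and every element of $\F$ of magnitude at least $2^pq$ is a multiple of $q$. Thus $s$, and hence $t$, is a multiple of $q$. Part (iii) follows from (i) and (ii).
\end{proof}

The next lemma extends Dekker's condition. See \cite[Lemma 3.1]{YangDW}, \cite[Lemma 2.1]{Yang}, and also \cite{ROO}.

\begin{lemma}\label{lem:fast}
If $a,b\in\F$ and $\uls(a)\ge\ulp(b)$, or equivalently $|b|<2^p\uls(a)$, then $\mathrm{Fast2Sum}(a,b)=\mathrm{2Sum}(a,b)$.
\end{lemma}

\begin{definition}
An FPE $(a_0,\dots,a_m)$
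\begin{itemize}
\item is \emph{ulp-nonoverlapping} \cite{Popescu} if $|a_{i+1}|\le\ulp(a_i)$ for all $i<m$;
\item \emph{overlaps by at most $d$ bits}, for an integer $d\ge0$, if $\ufp(a_{i+1})\le2^{d-p}\ufp(a_i)$ for all $i<m$;
\item is \emph{F-nonoverlapping} \cite{Fabiano} if $|a_l|\le\frac12\uls(a_i)$ for all $i<l$.
\end{itemize}
\end{definition}

The first two conditions allow zeros only at the end, while the third allows them anywhere. The second concerns exponents only, so many terms may share a bit position. A ulp-nonoverlapping FPE overlaps by at most one bit. Our proofs use one more condition.

\begin{definition}
Let $\lambda\ge1$. An FPE $(a_0,\dots,a_m)$ is \emph{$\lambda$-separated} if $\sum_{l>i}|a_l|\le\lambda\uls(a_i)$ for all $i$.
\end{definition}

In an F-nonoverlapping FPE, each nonzero term is at most half the preceding nonzero term in magnitude. Such an FPE is therefore $1$-separated.

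The two renormalization passes are Algorithms~\ref{alg:vecsum} and~\ref{alg:vseb}. As in \cite{Yang}, $\RORS(a_l,\dots,a_m)$ denotes the partial sum $t_l$ of Algorithm~\ref{alg:vecsum}, and $\ORS$ denotes recursive summation starting from the first term. We let Algorithm~\ref{alg:vseb} run to completion. An implementation stops once it has enough terms.

\begin{algorithm}[H]
\small
\caption{VecSum$(a_0,\dots,a_m)$ \cite{Priest,ORO}}\label{alg:vecsum}
\begin{algorithmic}[1]
\STATE $t_m\leftarrow a_m$
\FOR{$i=m-1,\dots,0$}
\STATE $(t_i,h_{i+1})\leftarrow\mathrm{2Sum}(a_i,t_{i+1})$
\ENDFOR
\STATE $h_0\leftarrow t_0$
\RETURN $h_0,\dots,h_m$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\small
\caption{VecSumErrBranch$(h_0,\dots,h_m)$ \cite{Priest,QD}}\label{alg:vseb}
\begin{algorithmic}[1]
\STATE $k\leftarrow0$; $\varepsilon\leftarrow h_0$; $r_0,\dots,r_m\leftarrow0$
\FOR{$i=1,\dots,m$}
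\STATE $(s,t)\leftarrow\mathrm{Fast2Sum}(\varepsilon,h_i)$
\IF{$t\ne0$}
\STATE $r_k\leftarrow s$; $k\leftarrow k+1$; $\varepsilon\leftarrow t$
\ELSE
\STATE $\varepsilon\leftarrow s$
\ENDIF
\ENDFOR
\STATE $r_k\leftarrow\varepsilon$
\RETURN $r_0,\dots,r_m$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:add} is the addition we analyze. Its recurrences and the names $e_{i,j}$, $f_{i,j}$ are those of \cite[Section 4]{Yang}, and our $g_n$ is called $e_{0,n}$ there. We refer to iteration $j$ of the outer loop as column $j$. Either summation order may be used for $g_n$, but the order inside a column matters (Section~\ref{sec:order}).

\begin{algorithm}[H]
\small
\caption{BaileyAdd$(x_0,\dots,x_{n-1},y_0,\dots,y_{n-1})$}\label{alg:add}
\begin{algorithmic}[1]
\FOR{$j=0,\dots,n-1$}
\STATE $(e_{j,j},f_{j,j})\leftarrow\mathrm{2Sum}(x_j,y_j)$
\FOR{$i=j-1,\dots,0$}
\STATE $(e_{i,j},f_{i,j})\leftarrow\mathrm{2Sum}(f_{i,j-1},e_{i+1,j})$
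\ENDFOR
\STATE $g_j\leftarrow e_{0,j}$
\ENDFOR
\STATE $g_n\leftarrow\RORS(f_{0,n-1},\dots,f_{n-1,n-1})$ or $\ORS(f_{0,n-1},\dots,f_{n-1,n-1})$
\STATE $(h_0,\dots,h_n)\leftarrow\mathrm{VecSum}(g_0,\dots,g_n)$
\STATE $(r_0,\dots,r_n)\leftarrow\mathrm{VecSumErrBranch}(h_0,\dots,h_n)$
\RETURN $r_0,\dots,r_{n-1}$
\end{algorithmic}
\end{algorithm}

Besides \cite{Yang}, the closest results concern short expansions. Yang et al.\ \cite[Theorems 3.2 and 3.3]{YangDW} justify Fast2Sum in double-word additions whose low words are as large as about one eighth of the high words. Graillat, Muller and Ogita \cite[Lemma 4.1]{GMO} show, in our notation, that for two normalized double-word inputs the exponent of $g_1$ does not exceed that of a nonzero $g_0$. Zhang and Aiken \cite{ZA} verify individual networks of fixed size with an SMT solver. Kouya \cite{Kouya} proposes a branch-free renormalization for overlapping expansions and checks its Fast2Sum hypotheses experimentally.

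\section{Analysis of the Renormalization Algorithms}

This section gives four lemmas on VecSum and VecSumErrBranch, none of which restricts the length.

Shewchuk \cite{Shewchuk} proved that adding a number to a nonoverlapping expansion by a chain of 2Sum operations gives a nonoverlapping expansion. An F-nonoverlapping version is \cite[Theorem 3.6]{Yang}. The first lemma adapts this idea to expansions that overlap, and lets the new number enter in the middle. The important point is that $\lambda$ does not increase.

\begin{lemma}\label{lem:insert}
Let $(a_0,\dots,a_m)$ be $\lambda$-separated, let $0\le j\le m$, and let $z\in\F$ satisfy $\sum_{l>j}|a_l|\le\lambda\uls(z)$. Put
\[
(s,b_0,\dots,b_j)=\mathrm{VecSum}(a_0,\dots,a_j,z),\qquad b_l=a_l\quad(j<l\le m).
\]
\begin{enumerate}
\item[(i)] We have $|b_l|\le|a_l|$ for all $l$, and $(s,b_0,\dots,b_m)$ is $\lambda$-separated.
\item[(ii)] If $\lambda\uu<1$ and $b_0,\dots,b_j$ are not all zero, then
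\[
\sum_{l=0}^m|b_l|\le(1+\lambda)\,\uu\ufp\Bigl(\frac{H}{1-\lambda\uu}\Bigr),\qquad\text{where } H=|z|+\sum_{l=0}^j|a_l|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $t_{j+1}=z$ and $(t_i,b_i)=\mathrm{2Sum}(a_i,t_{i+1})$ for $i\le j$, so that $s=t_0$. Lemma~\ref{lem:basic}(i) gives $|b_l|\le|a_l|$. Let $B_i=\sum_{l\ge i}|b_l|$. We prove by downward induction that
\begin{equation}\label{eq:inv}
B_i\le\lambda\uls(t_i)\qquad(0\le i\le j+1).
\end{equation}
For $i=j+1$ this is the assumption on $z$. Let $i\le j$ and $q=\min(\uls(a_i),\uls(t_{i+1}))$. We have $B_{i+1}\le\sum_{l>i}|a_l|\le\lambda\uls(a_i)$. With the induction hypothesis and Lemma~\ref{lem:basic}(ii), this gives
\begin{equation}\label{eq:inv2}
B_{i+1}\le\lambda q\le\lambda\uls(b_i).
\end{equation}
\begin{itemize}
\item If $b_i=0$, then $B_i=B_{i+1}\le\lambda q\le\lambda\uls(t_i)$.
\item If $b_i\ne0$, then $q\le|b_i|\le\frac12\uls(t_i)$. Hence $B_i\le(1+\lambda)|b_i|\le\frac{1+\lambda}2\uls(t_i)\le\lambda\uls(t_i)$.
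\end{itemize}
This proves \eqref{eq:inv}. The separation condition holds at $s$ by \eqref{eq:inv}, at $b_0,\dots,b_j$ by \eqref{eq:inv2}, and at the remaining terms by assumption.

For (ii), let $k\le j$ be the least index with $b_k\ne0$. Then $B_{k+1}\le\lambda|b_k|$ and $B_0\le(1+\lambda)|b_k|$. The number $b_k$ is the error made in rounding
\[
\sigma=a_k+t_{k+1}=z+\sum_{l=k}^ja_l-\sum_{l=k+1}^jb_l .
\]
Thus $|\sigma|\le H+\lambda|b_k|\le H+\lambda\uu|\sigma|$, that is, $|\sigma|\le H/(1-\lambda\uu)$. Now use $|b_k|\le\uu\ufp(\sigma)$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $(a_0,\dots,a_m)$ be $\lambda$-separated with $\lambda\uu<1$, and let $A=\sum_l|a_l|$. If $S$ is $\RORS(a_0,\dots,a_m)$ or $\ORS(a_0,\dots,a_m)$, then
\[
\Bigl|S-\sum_la_l\Bigr|\le(1+\lambda)\,\uu\ufp\Bigl(\frac A{1-\lambda\uu}\Bigr).
\]
\end{lemma}
\begin{proof}
We may assume that some addition is inexact. For RORS, apply Lemma~\ref{lem:insert}(ii) to $(a_0,\dots,a_{m-1})$ with $j=m-1$ and $z=a_m$.

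For ORS, suppose that the first inexact addition is that of $a_k$. It rounds $a_0+\dots+a_k$ with an error $\epsilon\neq0$, and Lemma~\ref{lem:basic} gives $\min_{i\le k}\uls(a_i)\le|\epsilon|\le\uu\ufp(A)$. The later errors have total magnitude at most $\sum_{l>k}|a_l|\le\lambda\min_{i\le k}\uls(a_i)\le\lambda|\epsilon|$.
\end{proof}

The next lemma is a modified form of \cite[Lemma 3.5]{Yang}.

\begin{lemma}\label{lem:F}
Let $t_l=\RORS(a_l,\dots,a_m)$, and suppose that $\uls(a_j)\ge\ulp(t_l)$ whenever $0\le j<l\le m$. Then Fast2Sum may be used throughout $\mathrm{VecSum}(a_0,\dots,a_m)$, the output is F-nonoverlapping, and
\[
\Bigl|t_0-\sum_la_l\Bigr|\le2\uu\max_{0\le l\le m}|t_l| .
\]
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:fast}. Let $(h_0,\dots,h_m)$ be the output, and fix $l\ge1$ with $h_l\ne0$. Then $q=\ulp(t_{l-1})\ge2|h_l|$. The numbers $a_0,\dots,a_{l-2}$ and $t_{l-1}$ are multiples of $q$. By Lemma~\ref{lem:basic}(ii), so are $h_0,\dots,h_{l-1}$, which are computed from them. Hence the output is F-nonoverlapping. Finally,
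\[
\Bigl|t_0-\sum_la_l\Bigr|\le\sum_{l\ge1}|h_l|\le2\max_{l\ge1}|h_l|\le2\uu\max_l|t_l|.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:pairs}
In \cite[Lemma 3.5]{Yang} the hypothesis is imposed only for $l=j+1$. That justifies Fast2Sum, but it does not make the output F-nonoverlapping when zeros occur. The input $(4\uu^2,\,2\uu-1,\,1,\,\uu/2)$ meets the weaker hypothesis, and its output $(2\uu+4\uu^2,\,0,\,0,\,\uu/2)$ has $|h_3|>\frac12\uls(h_0)$. For this reason our main theorem treats all pairs $j<l$.
\end{remark}

The last lemma extends the known behavior of VecSumErrBranch on nonoverlapping input \cite{BJMP,Popescu}.

\begin{lemma}\label{lem:vseb}
Let $1\le\mu<2^p$, and suppose that $|h_{i+1}+\dots+h_l|\le\mu\uls(h_j)$ whenever $0\le j\le i<l\le m$. Then every Fast2Sum in Algorithm~\ref{alg:vseb} is exact, $\sum_k r_k=\sum_i h_i$, and
\[
|r_{k+1}|\le\RN\Bigl(\frac{1+\mu}2\Bigr)\ulp(r_k)\qquad(0\le k<m).
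\]
\end{lemma}
\begin{proof}
Let $q_i=\min_{j\le i}\uls(h_j)$. We claim that $\uls(\varepsilon)\ge q_i$ after $h_i$ has been processed. This is clear for $i=0$. If it holds for $i$, then $|h_{i+1}|\le\mu q_i$ and Lemma~\ref{lem:fast} show that the next Fast2Sum is exact, and Lemma~\ref{lem:basic}(ii) gives the claim for $i+1$. In particular the sum is preserved.

Suppose that $r_k$ is written at step $i$ of the loop, with error $t\ne0$. Then $q_i\le|t|\le\frac12\ulp(r_k)$. No further rounding error occurs before the step that writes $r_{k+1}$. Therefore $r_{k+1}=\RN(t+h_{i+1}+\dots+h_l)$ for some $l\ge i$. The argument of $\RN$ has magnitude at most $|t|+\mu q_i\le\frac{1+\mu}2\ulp(r_k)$, and the bound follows by monotonicity. For all other $k$ we have $r_{k+1}=0$.
\end{proof}

\section{Analysis of the BaileyAdd Algorithm}

\begin{theorem}\label{thm:main}
Let $p\ge4$ and $n\ge1$, and let $g_0,\dots,g_n$ be computed by Algorithm~\ref{alg:add}. The following bounds hold for all $0\le j<l\le n$.
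\begin{enumerate}
\item[(a)] If each input overlaps by at most $d$ bits, where $0\le d\le p-3$, then
\[
|\RORS(g_l,\dots,g_n)|\le7\cdot2^d\,\uls(g_j).
\]
\item[(b)] If each input is ulp-nonoverlapping, then
\[
|\RORS(g_l,\dots,g_n)|\le(3+18\uu)\uls(g_j).
\]
\end{enumerate}
In both cases, $\uls(g_j)\ge\ulp(\RORS(g_l,\dots,g_n))$.
\end{theorem}

The proof of \eqref{eq:yang} in \cite{Yang} estimates magnitudes along paths through the network. This loses factors exponential in $n$, and these cause the length restriction. We instead view each column as an instance of Lemma~\ref{lem:insert}, which loses nothing. Two lemmas prepare the proof.

Following \cite{Yang}, write $\{x_j,y_j\}=\{z_j,w_j\}$ with $|z_j|\ge|w_j|$, and let $\delta_j=\ulp(z_j)$. If we set $e_{j+1,j}=z_j$ and $f_{j,j-1}=w_j$, the whole network reads
\begin{equation}\label{eq:net}
(e_{i,j},f_{i,j})=\mathrm{2Sum}(f_{i,j-1},e_{i+1,j})\qquad(0\le i\le j\le n-1).
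\end{equation}
We treat both parts of the theorem together, with the constants
\[
\text{(a)}\quad\lambda=\tfrac87\,2^d,\quad\kappa=4;\qquad\qquad
\text{(b)}\quad\lambda=\frac1{1-2\uu},\quad\kappa=2 .
\]
In either case $\lambda\ge1$ and $\lambda\uu\le1/7$.

The functions $\ufp$ and $\ulp$ are nondecreasing in the magnitude of their argument. Taking maxima and minima therefore shows that $(z_j)$ and $(w_j)$ satisfy the same hypothesis as the inputs. For $k\ge1$ we thus have $|z_{j+k}|\le2^d8^{1-k}\delta_j$ in case (a) and $|z_{j+k}|\le(2\uu)^{k-1}\delta_j$ in case (b), and likewise for $w$. Summation gives
\begin{equation}\label{eq:tails}
Z_j:=\sum_{l>j}|z_l|\le\lambda\delta_j,\qquad\sum_{l>j}|w_l|\le\lambda\ulp(w_j).
\end{equation}

We keep track of the errors leaving column $j$ together with the terms of $w$ that have not yet been used:
\[
c^{(j)}=(f_{0,j},\dots,f_{j,j},w_{j+1},\dots,w_{n-1}),\qquad c^{(-1)}=(w_0,\dots,w_{n-1}).
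\]
Let $C_j$ be the sum of the entries of $c^{(j)}$, and $A_j$ the sum of their magnitudes.

\begin{lemma}\label{lem:carry}
For $0\le j\le n-1$, the FPE $(g_j,c^{(j)})$ is $\lambda$-separated. In particular $A_j\le\lambda\uls(g_j)$. Moreover, $A_j\le A_{j-1}$, and $|f_{i,j}|\le|w_i|$ for $i\le j$.
\end{lemma}
\begin{proof}
By \eqref{eq:tails}, $c^{(-1)}$ is $\lambda$-separated. Suppose that $c^{(j-1)}$ is $\lambda$-separated. By \eqref{eq:net},
\[
(g_j,f_{0,j},\dots,f_{j,j})=\mathrm{VecSum}(f_{0,j-1},\dots,f_{j-1,j-1},w_j,z_j).
\]
Also $\sum_{l>j}|w_l|\le\lambda\ulp(w_j)\le\lambda\uls(z_j)$. Apply Lemma~\ref{lem:insert}(i) with $a=c^{(j-1)}$ and $z=z_j$. It shows that $(g_j,c^{(j)})$ is $\lambda$-separated, and that no entry of $c^{(j)}$ is larger in magnitude than the corresponding entry of $c^{(j-1)}$. All the claims follow by induction.
\end{proof}

Case (b) of the next lemma is \cite[Lemma 4.6]{Yang}. We prove both cases.

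\begin{lemma}\label{lem:grid}
For $0\le j\le n-1$ and $0\le i\le j+1$, we have $\uls(e_{i,j})\ge\delta_j/\kappa$.
\end{lemma}
\begin{proof}
We use induction on $j$, and may assume $z_j\ne0$. Put $U=\ufp(z_j)$ and $q=\delta_j/\kappa$. Every element of $\F$ of magnitude at least $U/\kappa$ is a multiple of $q$. Let $k$ be the least index in $\{0,\dots,j\}$ with $|w_k|<U/\kappa$, or $k=j+1$ if there is none.

We first show that $|e_{i,j}|\ge U/\kappa$ for $k\le i\le j+1$. This is clear for $i=j+1$, so let $k\le j$.
\begin{itemize}
\item In case (a), $\ufp(w_k)\le U/8$, so $\sum_{i\ge k}|w_i|\le\frac87\cdot\frac U4$. By \eqref{eq:net} and Lemma~\ref{lem:carry},
\[
|e_{i,j}-e_{i+1,j}|=|f_{i,j-1}-f_{i,j}|\le2|w_i|.
\]
Hence $|e_{i,j}|\ge U-\frac47U>U/4$ for $i\ge k$.
\item In case (b), $|f_{i,j-1}|\le|w_i|\le\ulp(w_k)\le\delta_j/4$ for $k<i\le j$. Now $\RN(z_j+f)=z_j$ whenever $|f|\le\delta_j/4$: a tie can occur only if $|z_j|$ is a power of $2$, and it is then resolved in favor of $z_j$. So $e_{i,j}=z_j$ for $i>k$. Finally $|z_j+f_{k,j-1}|>U/2$, which gives $|e_{k,j}|\ge U/2$.
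\end{itemize}
Thus $e_{i,j}$ is a multiple of $q$ for $i\ge k$.

Next let $i<k$. Then $|w_i|\ge U/\kappa$, so $w_i$ is a multiple of $q$. By \eqref{eq:net},
\[
f_{i,j-1}=w_i+\sum_{l=i}^{j-1}(e_{i+1,l}-e_{i,l}).
\]
Since $\delta_l\ge\delta_j$ for $l<j$, the induction hypothesis shows that $f_{i,j-1}$ is a multiple of $q$. Applying Lemma~\ref{lem:basic}(ii) to \eqref{eq:net} for $i=k-1,\dots,0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:carry} and~\ref{lem:grid}, together with \eqref{eq:tails}, give
\begin{equation}\label{eq:AZ}
A_j\le\lambda\uls(g_j),\qquad Z_j\le\kappa\lambda\uls(g_j)\qquad(0\le j\le n-1).
\end{equation}

We first bound the exact sums $g_{j+1}+\dots+g_n$. Let $\Delta=g_n-C_{n-1}$. Lemma~\ref{lem:sum}, applied to $c^{(n-1)}$, gives
\[
|\Delta|\le\eta A_{n-1},\qquad\eta:=\frac{(1+\lambda)\uu}{1-\lambda\uu}\le\frac76\Bigl(\frac1{16}+\frac17\Bigr)<\frac14 .
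\]
Each column preserves the sum of its inputs, so
\begin{equation}\label{eq:conserve}
g_l=z_l+C_{l-1}-C_l\quad(0\le l\le n-1),\qquad g_n=C_{n-1}+\Delta .
\end{equation}
Summing over $l>j$ and using $A_{n-1}\le A_j$, we obtain
\begin{equation}\label{eq:M}
|g_{j+1}+\dots+g_n|\le M_j:=(1+\eta)A_j+Z_j\qquad(0\le j\le n-1).
\end{equation}
The sequence $(M_j)$ is nonincreasing, and \eqref{eq:AZ} yields
\begin{equation}\label{eq:K}
\frac{M_j}{1-2\uu}\le K\uls(g_j),\qquad K:=\frac{(1+\eta+\kappa)\lambda}{1-2\uu}.
\end{equation}
\begin{itemize}
\item In case (a), $K\le\frac{21}4\cdot\frac87\cdot\frac87\,2^d=\frac{48}7\,2^d<7\cdot2^d$.
\item In case (b), $\eta=\uu(2-2\uu)/(1-3\uu)\le\frac{30}{13}\uu$. For $\uu\le1/16$ we have
\[
(3+18\uu)(1-2\uu)^2=3+\uu(6-60\uu+72\uu^2)\ge3+\tfrac52\uu\ge3+\eta .
\]
Hence $K=(3+\eta)/(1-2\uu)^2\le3+18\uu$.
\end{itemize}
In both cases $K<2^p$.

It remains to pass to the computed sums $t_l=\RORS(g_l,\dots,g_n)$. Let $\tau_j=\max_{j<l\le n}|t_l|$. We prove by downward induction that
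\begin{equation}\label{eq:tau}
\tau_j\le\frac{M_j}{1-2\uu}\qquad(0\le j\le n-1).
\end{equation}
For $j=n-1$ this follows from \eqref{eq:M}. Let $j<n-1$. By the induction hypothesis and \eqref{eq:K}, $|t_l|<2^p\uls(g_i)$ whenever $j<i<l\le n$. So Lemma~\ref{lem:F} applies to $(g_{j+1},\dots,g_n)$, and with \eqref{eq:M} it gives
\[
|t_{j+1}|\le M_j+2\uu\tau_j .
\]
If $\tau_j=|t_{j+1}|$, this is \eqref{eq:tau}. Otherwise $\tau_j=\tau_{j+1}$, and \eqref{eq:tau} follows from $M_{j+1}\le M_j$.

By \eqref{eq:K} and \eqref{eq:tau}, $|t_l|\le K\uls(g_j)$ for all $j<l$. This proves (a) and (b), and the last assertion follows from $K<2^p$.
\end{proof}

The range of $d$ cannot be enlarged, and the constants are close to the best possible.

\begin{theorem}\label{thm:sharp}
Let $p\ge4$.
\begin{enumerate}
\item[(i)] For every $n\ge2$ there are ulp-nonoverlapping inputs with $\RORS(g_1,\dots,g_n)=3\uls(g_0)$.
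\item[(ii)] For every $n\ge3$ and $2\le d\le p-2$ there are inputs overlapping by at most $d$ bits with $\RORS(g_2,\dots,g_n)=4\cdot2^d\uls(g_1)$. In particular, \eqref{eq:yang} fails for $d=p-2$.
\item[(iii)] If $p\ge6$ and $n\ge3$, there are inputs overlapping by at most $p-2$ bits for which Fast2Sum is inexact when used in $\mathrm{VecSum}(g_0,\dots,g_n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
All inputs below are padded with zeros to length $n$. For (i), take $x=(2^p,2)$ and $y=(1-2^p,1)$. Then $g=(1,3,0,\dots,0)$.

For (ii) and (iii), take
\[
x=\bigl(2^{2p+1},\ 2^{p+1},\ 2^{d+2}(1-\uu)\bigr),\qquad y=\bigl(1-2^p,\ -2^{d-1},\ y_2\bigr).
\]
These overlap by at most $d$ bits as long as $\ufp(y_2)\le2^{2d-1}\uu$. Since $|y_0|<\ulp(x_0)/4$, we have $g_0=x_0$ and $f_{0,0}=y_0$. Both additions in column $1$ are exact, and $g_1=2^p+1-2^{d-1}$ is odd. Therefore $\uls(g_1)=1$, $(g_2,g_3)=\mathrm{2Sum}(x_2,y_2)$, and $g_l=0$ for $l>3$. It follows that $\RORS(g_2,\dots,g_n)=\RN(x_2+y_2)$.

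For (ii), choose $y_2=2^{d+1}\uu$. Then $x_2+y_2$ is a midpoint, and it rounds to $2^{d+2}$.

For (iii), choose $d=p-2$ and $y_2=3$, which is admissible for $p\ge6$. Then $g_2=2^p+2$ and $g_3=0$, so VecSum adds $g_1$ to $g_2$. Their sum is an odd integer in $(2^p,2^{p+1})$. Hence $s=\RN(g_1+g_2)$ is even, and $s-g_1\in\{2^p+1,2^p+3\}$ also rounds to an even integer. Both outputs of Fast2Sum are thus even, and they cannot add up to $g_1+g_2$.
\end{proof}

We now turn to accuracy. Summing \eqref{eq:conserve} over all $l$ shows that
\[
\Delta=\sum_{l=0}^ng_l-\sum_{l=0}^{n-1}(x_l+y_l),
\]
so $\Delta$ is the whole error committed before renormalization.

\begin{theorem}\label{thm:error}
Let $p\ge4$, $n\ge1$ and $N=\max(\ufp(x_0),\ufp(y_0))$.
\begin{enumerate}
\item[(a)] If each input overlaps by at most $d$ bits, where $2\le d\le p-3$, then $|\Delta|\le12\cdot2^{-(n+1)(p-d)}N$.
\item[(b)] If each input is ulp-nonoverlapping, then
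\[
|\Delta|\le\frac{2-2\uu}{1-2\uu}\,(2\uu)^{n+1}N .
\]
For every $n\ge2$, there are such inputs with $N=1$ and $|\Delta|=\frac14(2\uu)^{n+1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $N>0$. Put $(\rho,\theta)=(2^{d-p},8)$ in case (a) and $(\rho,\theta)=(2\uu,2)$ in case (b). Then $\ufp(w_j)\le\ufp(z_j)\le\rho^jN$. We show by induction that
\begin{equation}\label{eq:decay}
A_j\le(1+\lambda)\,\uu\,\theta\rho^jN\qquad(0\le j\le n-1).
\end{equation}
If $f_{0,j},\dots,f_{j,j}$ all vanish, then $A_j\le\lambda\ulp(w_j)\le2\lambda\uu\rho^jN$, which suffices. Assume that they do not all vanish. For $j=0$, we have $|x_0+y_0|<4N$ and so $|f_{0,0}|\le2\uu N$, while $A_0\le(1+\lambda)|f_{0,0}|$ by Lemma~\ref{lem:carry}. For $j\ge1$, we claim that
\begin{equation}\label{eq:H}
\frac{|z_j|+A_{j-1}}{1-\lambda\uu}<2\theta\rho^jN .
\end{equation}
\begin{itemize}
\item In case (a), $|z_j|\le2\rho^jN$ and $(1+\lambda)\uu=(2^{-d}+\frac87)\rho\le\frac{39}{28}\rho$. The left side is at most $\frac76(2+\frac{78}7)\rho^jN=\frac{46}3\rho^jN<16\rho^jN$.
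\item In case (b), $|z_j|\le\rho^jN$ and $A_{j-1}\le(1+\lambda)\rho^jN$. The left side is at most $\frac{3-4\uu}{1-3\uu}\rho^jN<4\rho^jN$.
\end{itemize}
Since $\theta\rho^jN$ is a power of $2$, the ufp of the left side of \eqref{eq:H} is at most $\theta\rho^jN$. Lemma~\ref{lem:insert}(ii) now gives \eqref{eq:decay}.

The same calculation proves \eqref{eq:H} for $j=n$, with $z_n=0$. Lemma~\ref{lem:sum} then yields $|\Delta|\le(1+\lambda)\uu\theta\rho^nN$. This is at most $\frac{78}7\rho^{n+1}N$ in case (a), and it is the stated bound in case (b).

For the example, take $x_j=(2\uu)^j$, $y_0=\frac12(2\uu)^n$, $y_1=\uu y_0$, and $y_j=0$ for $j\ge2$. Each $x_j$ is a power of $2$ and $0<y_1<y_0\le\frac12\ulp(x_j)$. So $g_j=x_j$ for $j<n$, and $y_0,y_1$ leave the last column unchanged. Hence $g_n=\RN(y_0+y_1)=y_0$ and $|\Delta|=y_1$.
\end{proof}

The upper bound and the example in (b) differ by a factor of at most $60/7<9$. For comparison, the leading term of the bound in \cite[Theorem 4.1]{Yang} is $(n-1)(3^n-2^n)\uu^{n+1}(|x_0|+|y_0|)$. Ours is $2^{n+2}\uu^{n+1}N$, which is smaller for every $n\ge3$. The coefficients are $195$ and $64$ for $n=4$, and $44135$ and $1024$ for $n=8$.

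\begin{corollary}\label{cor:correct}
Let $p\ge4$ and $n\ge1$, and let each input of Algorithm~\ref{alg:add} overlap by at most $p-3$ bits. Then $\mathrm{VecSum}(g_0,\dots,g_n)$ may be computed with Fast2Sum, and its output is F-nonoverlapping. The returned expansion is ulp-nonoverlapping, and
\[
\sum_{k=0}^{n-1}r_k=\Bigl(\sum_{l=0}^{n-1}(x_l+y_l)+\Delta\Bigr)(1+\epsilon),\qquad|\epsilon|\le\frac{(2\uu)^n}{1-4\uu}.
\]
\end{corollary}
\begin{proof}
The statements about VecSum follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:F}. Its output is $1$-separated, so Lemma~\ref{lem:vseb} applies with $\mu=1$. Thus $(r_0,\dots,r_n)$ is ulp-nonoverlapping and has the same sum as $(g_0,\dots,g_n)$. The discarded term satisfies $|r_n|\le(2\uu)^n|r_0|$, and $|\sum_{k=0}^nr_k|\ge(1-4\uu)|r_0|$.
\end{proof}

\section{Some Remarks}

\subsection{Omitting the VecSum pass}

Since overlapping inputs are allowed, the renormalization can be shortened at the price of two bits of overlap.

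\begin{proposition}
Let each input of Algorithm~\ref{alg:add} overlap by at most $d$ bits, where $1\le d\le p-3$. If VecSumErrBranch is applied directly to $(g_0,\dots,g_n)$, then all its Fast2Sum operations are exact and its output overlaps by at most $d+2$ bits.
\end{proposition}
\begin{proof}
For $j\le i<l\le n$, equations \eqref{eq:conserve}, \eqref{eq:M} and \eqref{eq:AZ} give
\[
|g_{i+1}+\dots+g_l|\le2A_i+Z_i\le2A_j+Z_j\le6\lambda\uls(g_j).
\]
Apply Lemma~\ref{lem:vseb} with $\mu=6\lambda=\frac{48}72^d<2^p$. As $d\ge1$, we have $\frac{1+\mu}2\le\frac{15}42^d\in\F$. Hence $|r_{k+1}|\le\frac{15}42^d\ulp(r_k)$, and so $\ufp(r_{k+1})\le2^{d+2-p}\ufp(r_k)$.
\end{proof}

With $p=53$ and ulp-nonoverlapping data, $24$ consecutive additions may therefore omit VecSum, and a complete $25$th addition returns a ulp-nonoverlapping result. An overlapping $n$-term expansion holds fewer bits, however, so the error bounds for these additions are weaker.

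\subsection{The order of the additions in a column}\label{sec:order}

In the network of \cite[Section 4]{Yang}, which is the one treated here, $e_{j,j}$ enters the chain of column $j$ first. The pseudocode in \cite[Algorithm 9]{Yang} lists it as the first argument of VecSum, which, read literally, would add it last. Inequality \eqref{eq:yang} is false for that variant. With $\xi=2^{-2p}$, the inputs
\[
x=(1,\xi,-\xi^3,\xi^5),\qquad y=(\xi^2,\xi^3,\xi^4,0)
\]
make it produce $g=(1,\xi,\xi^2,\xi^5,\xi^4)$, whereas Algorithm~\ref{alg:add} produces $(1,\xi,\xi^2,\xi^4,\xi^5)$. An implementation that orders the 2Sum operations differently thus needs its own analysis.

\section{Conclusion}

For $p\ge4$ and rounding to nearest with ties to even, one VecSum pass with Fast2Sum, followed by VecSumErrBranch, renormalizes the output of Bailey's triangular network at every length, provided that the inputs overlap by at most $p-3$ bits. This is the largest overlap for which inequality \eqref{eq:yang} always holds. The proof rests on the fact that the carried errors, together with the unused smaller input terms, stay $\lambda$-separated from one column to the next.

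\end{document}
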